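# Subset Fairness Through Low-Crossing Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness Through Matching (FTM) pairs individuals from two sensitive groups and asks a model to treat each pair alike. Its guarantee of fairness on subsets requires a Lipschitz model and contains a residual term that no matching can reduce. We replace this guarantee by an exact worst-case formula, in terms of the probability that a matched pair crosses the boundary of the subset. Under a margin condition, this gives a residual-free transport-cost bound with sharp exponent and constant. We then determine how well the optimal transport (OT) map serves subset fairness. Let $\kappa^\star$ be the smallest crossing probability achievable on all half-spaces at once. For bounded densities on $[0,1]^d$, the OT map achieves $O((\kappa^\star)^{\theta_d})$ on every convex set, where $\theta_1=1$, $\theta_2=2/5$ and $\theta_d=1/3$ for $d\ge3$. All these exponents are optimal. Finally, we show that a linear program on the data attains $\kappa^\star+O(n^{-1/d})$ for $d\ge 3$, for arbitrary distributions.

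## 1 Introduction

A prediction model may treat two sensitive groups equally on average and still discriminate inside a subset of the population (Dwork et al., 2012). The paper *Fairness Through Matching for Better Group Fairness* (Anonymous; below, the FTM paper) counters this by requiring similar predictions for matched individuals.

Its Theorem 3.1 concerns an $L$-Lipschitz model whose matching has average prediction gap $\delta$ and root mean squared displacement $w$. It bounds the disparity on a collection of bounded subsets by

$$L(w+U_1)+U_2\delta. \tag{1}$$

In the proof, $U_1$ is the largest diameter of a subset and $U_2$ is the reciprocal of the smallest group mass of a subset. Since the OT map minimizes $w$, the FTM paper adopts it as the matching.

However, (1) does not tend to zero with $w$ and $\delta$. It therefore leaves open whether a cheap matching makes a model fair on a given subset, and whether the cheapest matching is the right one. This paper answers both questions.

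**Main contributions**

1. We find the exact worst-case disparity on any subset under any invertible matching function. Under a margin condition, (1) is replaced by $(\delta+(Kw)^{2/3})/p_A$, where $K$ is the margin constant and $p_A$ is the larger group mass of the subset. This needs no Lipschitz assumption, controls strong demographic parity, and can hold with equality (Theorem 3.1).
2. We find, in every dimension, the sharp exponent relating the OT map to the best matching. The OT map is polynomially suboptimal in the worst case when $d\ge2$ (Theorem 3.2).
3. We construct a matching from data that attains the optimal level up to sampling error, without density or smoothness assumptions (Theorem 3.3).

### 1.1 Related works and backgrounds

**Fairness through matching.** The closest results are (1) and its counterpart in the journal version (Kim et al., 2025, Theorem 4.2). Dwork et al. (2012) relate the worst group-level bias of Lipschitz models to an earthmover distance. Theorem 3.1 takes a similar worst-case view of matched models on subsets. Kearns et al. (2018) impose constraints directly on a prescribed class of subgroups.

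**Optimal transport.** Bounding the mass that a transport budget can move across a boundary is standard in distributionally robust optimization (Blanchet & Murthy, 2019), and Theorem 3.1(b) uses that idea. Sharp one-third stability of Brenier maps was recently proved by OpenAI (2026) and Wang & Wang (2026). Those results compare two OT maps in $L^2$, whereas we compare one OT map with all matchings having the same marginals.

**Low-crossing matchings.** Pairings of a single point set that few hyperplanes separate are a classical tool in range searching and discrepancy theory (Chazelle & Welzl, 1989; Matoušek, 1999). Fekete et al. (2008) study them through linear programming. Theorem 3.3(a) is a distribution-free analogue, for crossings between two samples, of the transport rates of Dudley (1969) and Ajtai et al. (1984).

### 1.2 Preliminaries

**Notations.** Let $P_0,P_1$ be the input distributions of the two groups on $\mathbb R^d$. A model is a pair $f=(f_0,f_1)$ of functions into $[0,1]$; other bounded ranges follow by rescaling. All sets and functions are Borel. We write $W_1,W_2$ for the Wasserstein distances, and $C_d$ for constants depending only on $d$.

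A *matching* is a coupling $\pi$ of $P_0$ and $P_1$. A *matching function* is a map $T$ with $T_\#P_0=P_1$, identified with the law of $(X,T(X))$. Invertibility is understood up to null sets. Put

$$\Delta\mathrm{MDP}(f;\pi)=\int|f_0(x)-f_1(y)|\,d\pi,\qquad w(\pi)^2=\int\|x-y\|^2d\pi .$$

The OT map $T^\star$ minimizes $w$.

**Fairness measures.** For a set $A$, let $p_A=\max_sP_s(A)$ and $q_A=\min_sP_s(A)$. When $q_A>0$, write $P_{s,A}=P_s(\cdot\mid A)$ and

$$\Delta\overline{\mathrm{DP}}_A(f)=\Big|\int f_0\,dP_{0,A}-\int f_1\,dP_{1,A}\Big|,\qquad \Delta\mathrm{WDP}_A(f)=W_1(f_{0\#}P_{0,A},f_{1\#}P_{1,A}).$$

The first is the quantity bounded in (1). The second is at least as large: it equals $\sup_\psi\Delta\overline{\mathrm{DP}}_A(\psi\circ f)$ over 1-Lipschitz $\psi:[0,1]\to[0,1]$.

## 2 Crossing probability

Define

$$\chi(\pi,A)=\max\{\pi(A\times A^c),\pi(A^c\times A)\},\qquad \kappa(\pi)=\sup_H\chi(\pi,H),\qquad \kappa^\star=\inf_\pi\kappa(\pi),$$

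where $H$ ranges over open and closed half-spaces. Half-spaces are also the subsets used in the experiments of the FTM paper.

**Proposition 2.1.**

(a) *If $A$ is an intersection of $k$ half-spaces, then $\chi(\pi,A)\le k\kappa(\pi)$.*

(b) *If $P_0,P_1$ are supported in $[0,1]^d$, then $W_1(P_0,P_1)$ and $W_2^2(P_0,P_1)$ are at most $2d\kappa^\star$.*

(c) *If $P_0,P_1$ are absolutely continuous, then $\kappa^\star=\inf_T\kappa(T)$ over invertible matching functions.*

Part (c) is the usual approximation of couplings by maps (cf. Pratelli, 2007). All proofs are in Appendix B.

## 3 Subset fairness through low-crossing matchings

### 3.1 An example of a cheap matching with a large disparity

Fix $0<t<1/2$ and $0\le\delta\le1/2-t$. Let $P_0$ be Lebesgue measure on

$$[-2,-\tfrac32-t]\cup[-t,0]\cup[1,\tfrac32].$$

Obtain $P_1$ by translating the middle interval to $[0,t]$. This matching is monotone, so it is the OT map, and $w=t^{3/2}$. Consider the 1-Lipschitz model

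$$f_1(x)=\min\{1,(x+\tfrac32)_+\},\qquad f_0=\max\{f_1,\ \delta/(\tfrac12-t)\}.$$

Then $\Delta\mathrm{MDP}(f;T^\star)=\delta$. On $A=[-3,0)$ we have $p_A=1/2$ and

$$\Delta\overline{\mathrm{DP}}_A(f)=2(\delta+t)=(\delta+w^{2/3})/p_A .$$

Hence $U_1$ cannot simply be deleted from (1), whatever constant multiplies $w$. The extra disparity comes from the pairs that $A$ separates.

### 3.2 The exact level of subset fairness

We say that $A$ has *margin constant* $K$ if, for $s=0,1$ and all $u>0$,

$$P_s\{x\in A:\operatorname{dist}(x,A^c)\le u\}\le Ku,\qquad P_s\{x\notin A:\operatorname{dist}(x,A)\le u\}\le Ku.$$

For a half-space, any bound on the densities of the projections onto its normal is a margin constant, whatever the dimension. For densities at most $M$ on $[0,1]^d$, every convex subset has margin constant $C_dM$.

**Theorem 3.1 (Sharp subset fairness).** *Let $\pi$ be any matching, let $q_A>0$, and suppose $\Delta\mathrm{MDP}(f;\pi)\le\delta$.*

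(a) *We have*

$$\Delta\overline{\mathrm{DP}}_A(f)\le\Delta\mathrm{WDP}_A(f)\le\min\Big\{1,\frac{\delta+\chi(\pi,A)}{p_A}\Big\}.$$

*For every invertible matching function, every such $A$ and every $\delta$, some model with $\Delta\mathrm{MDP}\le\delta$ attains equality throughout. When $\delta=0$, it can be taken $\{0,1\}$-valued.*

(b) *If $A$ has margin constant $K$, then $\chi(\pi,A)^2\le K\int\|x-y\|d\pi$ and $\chi(\pi,A)\le(Kw(\pi))^{2/3}$. In particular,*

$$\Delta\mathrm{WDP}_A(f)\le\frac{\delta+(Kw(\pi))^{2/3}}{p_A}. \tag{2}$$

(c) *If $f_0,f_1$ are $L$-Lipschitz, then also*

$$\Delta\mathrm{WDP}_A(f)\le\frac{\delta}{p_A}+\frac{Lw(\pi)}{\sqrt{p_A}}+\min\{L\operatorname{diam}A,\ d_{\rm TV}(P_{0,A},P_{1,A})\}.$$

The example of Section 3.1 has $K=1$. Thus (2) is attained even by the OT map with a 1-Lipschitz model.

Part (c) is the argument behind (1), extended to strong parity. Its total variation form is, to our recollection, the one used by Kim et al. (2025). The factor $p_A^{-1/2}$ is absent from (1), whose proof bounds a conditional mean displacement by the unconditional one.

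For absolutely continuous distributions, part (a) identifies $\kappa^\star$ as the best guarantee that an invertible matching function can give on half-spaces:

$$\kappa^\star=\inf_{T\text{ invertible}}\ \sup_{H:\,q_H>0}\ \sup_{f:\,\Delta\mathrm{MDP}(f;T)=0}p_H\,\Delta\overline{\mathrm{DP}}_H(f). \tag{3}$$

### 3.3 Subset fairness of the OT map

Set $\theta_1=1$, $\theta_2=2/5$, and $\theta_d=1/3$ for $d\ge3$.

**Theorem 3.2 (Sharp exponents for the OT map).** *Let $P_0,P_1$ have densities at most $M$ on $[0,1]^d$.*

(a) *For every convex set $A$, $\chi(T^\star,A)\le C_{d,M}(\kappa^\star)^{\theta_d}$. Hence, if $q_A>0$ and $\Delta\mathrm{MDP}(f;T^\star)\le\delta$,*

$$\Delta\mathrm{WDP}_A(f)\le\frac{\delta+C_{d,M}(\kappa^\star)^{\theta_d}}{p_A}.$$

(b) *These exponents are optimal. For $d=1$, $\kappa(T^\star)=\kappa^\star$. For every $d\ge2$ and $\theta>\theta_d$, there is a sequence of pairs $(P_0,P_1)$, with densities bounded by an absolute constant, and a half-space $H$ with $q_H\ge1/4$, such that*

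$$\kappa^\star\to0\qquad\text{and}\qquad\chi(T^\star,H)/(\kappa^\star)^\theta\to\infty .$$

(c) *Any matching $\pi$ minimizing $\int\|x-y\|d\pi$ satisfies $\chi(\pi,A)\le C_{d,M}(\kappa^\star)^{1/2}$ for every convex $A$.*

For $d\ge3$, a classifier can therefore treat OT-matched individuals identically and have disparity nearly $(\kappa^\star)^{1/3}$ on a half-space containing a quarter of each group. Another matching would force disparity $O(\kappa^\star)$ there. By (c), removing the square from the transport cost already improves the worst-case exponent for all $d\ge2$.

The planar upper bound does not follow from (2), which gives only $1/3$. It rests on a localization inequality for optimal plans (Lemma B.1).

### 3.4 A low-crossing FTM algorithm

Suppose we observe $n_s$ independent inputs from $P_s$, with empirical law $\widehat P_s$, and let $n=\min(n_0,n_1)\ge2$.

**(STEP 1)** Choose a coupling $\widehat\pi$ of $\widehat P_0,\widehat P_1$ minimizing $\kappa$. This is a linear program with $n_0n_1+1$ variables and one crossing constraint for each subset of the sample cut out by a half-space. Its size is polynomial for fixed $d$.

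**(STEP 2)** Minimize the empirical loss over a class $\mathcal F$, subject to $\Delta\mathrm{MDP}(f;\widehat\pi)\le\delta$.

Let $\mathcal F_s=\{f_s:f\in\mathcal F\}$, assumed pointwise measurable. Let $R=\max_s\mathcal R_{n_s}(\mathcal F_s)$ be the larger Rademacher complexity (Appendix A). Put

$$r_n=n^{-1/2}\ \ (d=1),\qquad r_n=n^{-1/2}\log n\ \ (d=2),\qquad r_n=n^{-1/d}\ \ (d\ge3).$$

**Theorem 3.3 (Distribution-free subset fairness).** *Let $P_0,P_1$ be arbitrary, let $\alpha\in(0,1)$, and put $e_n=\sqrt{\log(2/\alpha)/n}$. With probability at least $1-\alpha$, both of the following hold.*

(a) $\kappa(\widehat\pi)\le\kappa^\star+C_d(r_n+e_n)$.

(b) *For all $f$ feasible in STEP 2, all $k\ge0$, and all intersections $A$ of $k$ half-spaces with $q_A>0$,*

$$\Delta\overline{\mathrm{DP}}_A(f)\le\frac{\delta+k\kappa^\star}{p_A}+\frac{C_d}{q_A}\big(R+kr_n+(k+1)e_n\big).$$

*For $d\ge3$, the rate $r_n$ in (a) cannot be improved by any coupling of the samples.*

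One matching thus protects all polyhedral subsets at once, including all leaves of decision trees of a given depth.

The same bound holds for $\Delta\mathrm{WDP}_A$ if $R$ is computed for the classes $\{\psi\circ f_s\}$, with $\psi$ as in Section 1.2, because $\psi\circ f$ also satisfies the matching constraint. If each $\mathcal F_s$ has pseudo-dimension at most $V\ge1$, this complexity is $O(\sqrt{V/n})$, since $\psi\circ f_s=\psi(0)+\int_0^1\psi'(t)\mathbf 1\{f_s>t\}dt$.

The case $k=0$ is ordinary group fairness and uses only standard uniform convergence. Theorem B.5 of the FTM paper, for a learned transport network, assumes smooth densities and has the term $n^{-\gamma/(2\gamma+d)}$, up to logarithms, where we have $e_n$.

## 4 Concluding remarks

Crossing probability determines the worst-case subset fairness of a matching. Quadratic transport cost controls it only with the polynomial losses identified above.

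We make no claims about accuracy or within-group fairness, and we report no experiments. The lower bounds in Theorem 3.2 use densities that vanish on part of the cube, and the extremal classifiers are not Lipschitz. Stronger regularity may allow larger exponents. The rate $r_n$ and the size of the linear program both deteriorate with dimension.

## A Theoretical tools

We use the following known facts.

**(T1) Quadratic transport** (Villani, 2003, Chapters 1–2). For compactly supported marginals and an optimal plan $\pi^\star$, there are continuous functions $a,b$ on the supports with $a(x)-b(y)\le\|x-y\|^2$, with equality on $\operatorname{supp}\pi^\star$. If both marginals are absolutely continuous, the optimal plan is unique and is given by an invertible map. This map is the unique gradient of a convex function pushing $P_0$ to $P_1$.

**(T2) Isomorphism** (Kechris, 1995, Theorem 17.41). Any two atomless standard Borel probability spaces are isomorphic.

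**(T3) Generalized Koch curves** (Assouad, 1983). For each $D\in(1,2)$, there are $a_D,b_D>0$ and a curve $\gamma$ from $[0,1]$ into the unit disc such that

$$a_D|s-t|^{1/D}\le\|\gamma(s)-\gamma(t)\|\le b_D|s-t|^{1/D}.$$

**(T4) Low-crossing pairings** (Chazelle & Welzl, 1989; Matoušek, 1999, Section 5.4). Any list of $N$ points in $\mathbb R^d$ contains $\lfloor N/2\rfloor$ disjoint pairs such that each half-space separates at most $C_dN^{1-1/d}$ of them.

**(T5) Uniform convergence** (Shalev-Shwartz & Ben-David, 2014, Chapter 26; Wainwright, 2019, Chapters 4–5). Let $\mathcal R_m(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}m^{-1}\sum_{i\le m}\sigma_ig(X_i)$, with independent uniform signs $\sigma_i$. For a $[0,1]$-valued class and either fixed sign, with probability at least $1-\alpha$,

$$\sup_{g\in\mathcal G}\pm\int g\,d(\widehat P-P)\le2\mathcal R_m(\mathcal G)+\sqrt{\log(1/\alpha)/(2m)}.$$

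Composition with a fixed 1-Lipschitz function does not increase $\mathcal R_m$. Indicator classes of VC dimension $V$ have $\mathcal R_m\le C\sqrt{V/m}$.

**(T6) Convex boundaries.** If $A\subset[0,1]^d$ is convex, the $u$-neighborhood of $\partial A$ has volume at most $C_du$ for $u\le1$. When $d=2$, the boundary has length at most $4$.

## B Proofs of main theorems

### B.1 Proof of Proposition 2.1

(a) A pair leaving the intersection leaves one of the $k$ half-spaces. The same holds for a pair entering it.

(b) For each coordinate $i$ and matching $\pi$,

$$\int|x_i-y_i|\,d\pi=\int_0^1\pi\big(\{z:z_i\le t\}\text{ separates }x,y\big)\,dt\le2\kappa(\pi).$$

On the unit cube, both $\|x-y\|$ and $\|x-y\|^2$ are at most $\sum_i|x_i-y_i|$.

(c) Fix $\pi$ and partition $\mathbb R^d$ into cubes $Q_i$ of diameter at most $u$. Split each $Q_i$ into pieces of $P_0$-mass $\pi(Q_i\times Q_j)$, indexed by $j$. Likewise split each $Q_j$ into pieces of $P_1$-mass $\pi(Q_i\times Q_j)$, indexed by $i$. Applying (T2) to corresponding pieces gives an invertible $T$ that agrees with $\pi$ on the mass of every $Q_i\times Q_j$.

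Replace a half-space by the union of the cubes it contains. For any matching, this changes the crossing probability by at most $\omega(u)=\sup_S(P_0+P_1)(S)$, where $S$ ranges over slabs of width $2u$. Hence $\kappa(T)\le\kappa(\pi)+2\omega(u)$. Tightness and absolute continuity give $\omega(u)\to0$. ∎

### B.2 Proof of Theorem 3.1

By symmetry, assume $P_0(A)=p_A=:p$. Put $m=\pi(A\times A)$, so that $\chi:=\chi(\pi,A)=\pi(A\times A^c)=p-m$.

(a) Let $(X,Y)$ have law $\pi$ conditioned on $X\in A$, and let $Q$ be the law of $Y$. Then $\mathbb E|f_0(X)-f_1(Y)|\le\delta/p$, so

$$\Delta\mathrm{WDP}_A(f)\le\delta/p+W_1(f_{1\#}Q,f_{1\#}P_{1,A}). \tag{4}$$

Since $P_1(A)\le p$, both $Q$ and $P_{1,A}$ dominate the measure $B\mapsto\pi(A\times(B\cap A))/p$, which has mass $1-\chi/p$. Thus $d_{\rm TV}(Q,P_{1,A})\le\chi/p$. This bounds the last term of (4), because $f_1$ takes values in $[0,1]$. The bound by $1$ is immediate.

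For attainment, let $\pi$ be given by $T$; invertibility justifies the symmetry reduction. Set $\tau=\min\{1,\delta/m\}$, with $\tau=0$ if $m=0$, and

$$f_1=\mathbf 1_{A^c},\qquad f_0=f_1\circ T+\tau\mathbf 1_{A\cap T^{-1}A}.$$

Then $\Delta\mathrm{MDP}(f;T)=\tau m\le\delta$. The two conditional means are $0$ and $(\chi+\tau m)/p=\min\{1,(\chi+\delta)/p\}$.

(b) Let $E=A\times A^c$. For $(x,y)\in E$, the segment $[x,y]$ meets $\partial A$, so $\|x-y\|\ge\operatorname{dist}(x,A^c)+\operatorname{dist}(y,A)$. By the margin condition, each of these two distances has integral over $E$ at least $\int_0^\infty(\chi-Ku)_+du=\chi^2/(2K)$. Therefore

$$\chi^2/K\le\int_E\|x-y\|\,d\pi\le w(\pi)\sqrt\chi,$$

which gives both inequalities.

(c) In (4), use the triangle inequality through $f_{1\#}P_{0,A}$. The first resulting distance is at most $L\,\mathbb E\|X-Y\|\le Lw(\pi)/\sqrt p$. The second is at most both $L\operatorname{diam}A$ and $d_{\rm TV}(P_{0,A},P_{1,A})$. ∎

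*Proof of (3).* By (a) and Proposition 2.1(c), it suffices to show that half-spaces with $q_H=0$ can be omitted from $\kappa(T)$. Suppose $P_1(H)=0<P_0(H)$, so $\chi(T,H)=P_0(H)$. Enlarge $H$ to a half-space $H'$ with $P_1(H')=u>0$. Then $q_{H'}>0$ and $\chi(T,H')\ge P_0(H)-u$. Let $u\to0$. The other case is symmetric. ∎

### B.3 Proof of Theorem 3.2: upper bounds

The next lemma says that an optimal plan cannot spend much cost inside a few small sets, even compared with a truncated cost. Its proof covers the values of the potentials, as in the proof of Sard's theorem.

**Lemma B.1 (Localization).** *Let $\pi^\star$ be a quadratic optimal plan between compactly supported measures. Suppose $E\subset\bigcup_{i=1}^NB_i\times B_i$, with $\operatorname{diam}B_i\le r$. Then for every matching $\pi$,*

$$\int_E\|x-y\|^2d\pi^\star\le\int\min\{Nr^2,\|x-y\|^2\}\,d\pi .$$

*In particular, the left side is at most $r\sqrt N\,W_1(P_0,P_1)$.*

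*Proof.* Take $a,b$ from (T1), and let $\Gamma=\operatorname{supp}\pi^\star$. If $(x,y)$ and $(x',y')$ lie in $\Gamma\cap(B_i\times B_i)$, then $a(x)-b(y')\le r^2$. Hence all the intervals $[b(y),a(x)]$ arising from this set lie in one interval $J_i$ of length $r^2$.

Let $J=\bigcup_iJ_i$ and $\psi(t)=\operatorname{Leb}(J\cap(-\infty,t])$. The function $\Phi(x,y)=\psi(a(x))-\psi(b(y))$ has three properties:

- $\Phi\ge0$ on $\Gamma$, because $\psi$ is nondecreasing;
- $\Phi=\|x-y\|^2$ on $\Gamma\cap E$, because there $[b(y),a(x)]\subset J$;
- $\Phi\le\min\{Nr^2,\|x-y\|^2\}$ on the product of the supports.

Since $\pi$ and $\pi^\star$ have the same marginals, $\int\Phi\,d\pi^\star=\int\Phi\,d\pi$. This proves the first claim. The second follows from $\min\{u^2,v^2\}\le uv$ for $u,v\ge0$. ∎

We may replace $A$ by $A\cap[0,1]^d$. By (T6), it has margin constant $K=C_dM$. Theorem 3.1(b) and Proposition 2.1(b) then give part (c). They also give $\chi(T^\star,A)\le(2dK^2\kappa^\star)^{1/3}$, which is part (a) for $d\ge3$.

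For $d=1$, the OT map is monotone, so it crosses the endpoint of a half-line $H$ in at most one direction. Thus $\chi(T^\star,H)=|P_0(H)-P_1(H)|$, which is a lower bound for every matching. Hence $\kappa(T^\star)=\kappa^\star$, and Proposition 2.1(a) handles intervals.

For $d=2$, write $W=W_1(P_0,P_1)$; we may assume $W>0$. Let $E_h$ be the set of pairs in the square that are separated by $A$ and satisfy $h/2<\|x-y\|\le h$. It is empty for $h>3$.

For $h\le3$, cover $\partial A$ by at most $C/h$ discs of radius $h$. Each pair in $E_h$ has both points in one of the concentric discs of radius $2h$. Lemma B.1 gives

$$\tfrac14h^2\,\pi^\star(E_h)\le4h\sqrt{C/h}\;W,\qquad\text{so}\qquad\pi^\star(E_h)\le C'Wh^{-3/2}.$$

Separated pairs of length at most $u$ have mass at most $2Ku$. Summing over $h=2^ju$, $j\ge1$, we obtain

$$\chi(T^\star,A)\le2Ku+C''Wu^{-3/2}.$$

Choose $u=W^{2/5}$ and use $W\le4\kappa^\star$. ∎

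### B.4 Proof of Theorem 3.2: lower bounds

Both constructions lie in a fixed bounded box. A fixed similarity moves them into the unit cube, preserving crossing probabilities and optimality, and multiplying densities by an absolute constant.

Below, $\beta_x$ is the uniform probability on the open ball of radius $\eta h$ about $x$, and $H$ is the half-space where the last coordinate is positive. Let $\operatorname{sep}(x,y)$ indicate that $H$ separates $x$ and $y$. Note that $\int\operatorname{sep}\,d\pi^\star\le2\chi(T^\star,H)$.

#### The case $d\ge3$

The construction is inspired by Whitney's (1935) example. Along a fractal curve, many short moves cost less than one long move, and we arrange that each short move crosses $\partial H$.

Let $d=3$. Choose $D\in(1,2)$ with $D>3-3\theta$, and take $\gamma$ from (T3). Fix an integer $r$ with $(b_D/a_D)^2r^{1-2/D}\le1/2$. Then fix $\eta\in(0,1/4)$ so that $\lambda=(1-2\eta)^{-2}$ satisfies

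$$2r(\lambda-1)+4\lambda\eta^2\le1/4. \tag{5}$$

*Step 1: a shortest chain.* Let $h\in(0,1)$ be small. Among all finite sequences $z_0=\gamma(0),z_1,\dots,z_N=\gamma(1)$ on the curve, minimize

$$\sum_{k<N}(\ell_k^2+h^2),\qquad\ell_k=\|z_{k+1}-z_k\|.$$

The one-step sequence costs at most $5$. We may therefore restrict to $Nh^2\le5$, and a minimizer exists by compactness.

Replacing step $k$ by $r$ steps of equal parameter length costs at most $\ell_k^2/2+rh^2$, by (T3). Minimality gives $\ell_k^2\le2rh^2$. Each step thus changes the parameter by $O_D(h^D)$, so $N\ge c_Dh^{-D}$.

Put $G_k=\sum_{i<k}(\ell_i^2+h^2/2)\le5$. For $j\ge i+2$, comparison with the direct step from $z_i$ to $z_j$ gives

$$\|z_j-z_i\|^2\ge\sum_{k=i}^{j-1}\ell_k^2+(j-i-1)h^2\ge G_j-G_i\ge h^2. \tag{6}$$

*Step 2: the distributions.* Let $x_k=(z_k,(-1)^k\eta h)$. The balls of radius $\eta h$ about these points alternate between the two sides of $\partial H$. Together with (6), this shows that they are disjoint. Let $\varepsilon\le h^3$ be the volume of one ball, and let $\nu$ be uniform on the unit ball about $(-6,0,0)$. Define

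$$P_0=\varepsilon\sum_{k=0}^{N-1}\beta_{x_k}+(1-\varepsilon N)\nu,\qquad P_1=\varepsilon\sum_{k=1}^{N}\beta_{x_k}+(1-\varepsilon N)\nu .$$

Since $\varepsilon N\le5h$, for small $h$ both densities are at most $1$ and $q_H\ge1/4$. Moving only the first ball to the last shows that $\kappa^\star\le\varepsilon\le h^3$. Moving each ball to the next shows that

$$W_2^2(P_0,P_1)\le\varepsilon\sum_{k<N}(\ell_k^2+4\eta^2h^2).$$

*Step 3: the OT map must cross.* Let $g=G_k$ on ball $k$, and $g=0$ on the support of $\nu$. For all $x,y$ in these sets,

$$g(y)-g(x)\le\lambda\|x-y\|^2+(2r+1)h^2\operatorname{sep}(x,y).$$

For nonconsecutive balls, this follows from (6) and $\|x-y\|\ge(1-2\eta)\|z_j-z_i\|$. For consecutive balls, the last term suffices. The support of $\nu$ is at distance at least $3$ from every small ball, while $0\le g\le5$.

Integrate against $\pi^\star$. The left side becomes $\varepsilon G_N$, so by (5),

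$$2(2r+1)h^2\chi(T^\star,H)\ge\varepsilon\sum_{k<N}\Big(\frac{h^2}2-(\lambda-1)\ell_k^2-4\lambda\eta^2h^2\Big)\ge\frac{\varepsilon Nh^2}{4}.$$

Hence $\chi(T^\star,H)\ge c'_Dh^{3-D}$, and $\chi(T^\star,H)/(\kappa^\star)^\theta\ge c'_Dh^{3-D-3\theta}\to\infty$ as $h\to0$.

For $d>3$, rescale and then take the product of each distribution with the uniform law on $[0,1]^{d-3}$. By (T1), the OT map is $T^\star\times\mathrm{id}$. The bound $\kappa^\star\le d_{\rm TV}(P_0,P_1)\le\varepsilon$ persists, so $H\times\mathbb R^{d-3}$ gives the claim.

#### The case $d=2$

We send many routes through one zigzag chain. Their endpoints lie on a parabola, so that any line separates very few of the direct shortcuts.

Let $m$ be a large integer, and set

$$\eta=\tfrac1{100},\qquad\ell=\tfrac1{2m},\qquad N=8m^2,\qquad h=1/N=\ell^2/2,\qquad\varepsilon=h^2.$$

*Step 1: the routes.* Define

$$x_k=(kh,(-1)^k\eta h)\quad(0\le k\le N),\qquad v_i=(i\ell,\,3+i^2\ell^2)\quad(1\le i\le2m).$$

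For $1\le j\le m$, route $j$ has three parts:

- the *entry path* $v_{2j-1}\to((2j-1)\ell,5)\to(-1,5)\to(-1,\eta h)\to x_0$;
- the *chain* $x_0,x_1,\dots,x_N$;
- the *exit path* $x_N\to(2,\eta h)\to(2,2)\to(2j\ell,2)\to v_{2j}$.

The eight straight segments each have length at least $1$, and their total length is at most $17$. Subdivide each into equal steps of length in $[h/200,h/100]$. Route $j$ becomes a sequence $y_{j,0},\dots,y_{j,N_j}$ with $N_j=O(1/h)$, and

$$\sum_k\|y_{j,k+1}-y_{j,k}\|^2\le0.17h+(1+4\eta^2)h\le1.2h. \tag{7}$$

*Step 2: the distributions.* Let $\nu$ be uniform on the unit disc about $(-4,0)$. Define

$$P_0=\frac\varepsilon m\sum_{j=1}^m\sum_{k=0}^{N_j-1}\beta_{y_{j,k}}+\zeta\nu,\qquad P_1=\frac\varepsilon m\sum_{j=1}^m\sum_{k=1}^{N_j}\beta_{y_{j,k}}+\zeta\nu,$$

where $\zeta=1-O(h)$ normalizes both. A point lies in a bounded number of the discs of any one route, and $\varepsilon\beta_y$ has density $O(1)$. So the densities are bounded by an absolute constant. Also $q_H\ge1/4$ for large $m$. Shifting one step along each route gives $W_2^2(P_0,P_1)\le1.2\,\varepsilon h$, by (7).

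*Step 3: a matching with few crossings.* Move $(\varepsilon/m)\beta_{v_{2j-1}}$ to $(\varepsilon/m)\beta_{v_{2j}}$ for each $j$, and leave all other mass in place. We claim that any half-plane separates moved pairs for at most two values of $j$.

The slopes of the segments $v_iv_{i+1}$ lie in $[0,2]$ and increase by $2\ell$ at each step. Moving every $v_i$ by at most $\eta h$ changes each slope by at most $6\eta h/(\ell-2\eta h)<\ell$. Thus any choice of one point from each of these $2m$ discs lies, in order, on the graph of a convex function. Along such a graph, membership in a half-plane changes at most twice. Three separated pairs would give three changes, which proves the claim. Therefore

$$\kappa^\star\le2\varepsilon/m=2\sqrt8\,h^{5/2}. \tag{8}$$

*Step 4: the OT map must cross.* Give label $0$ to all entry points, label $k$ to $x_k$, and label $N$ to all exit points. Discs with even labels lie in $H$, and discs with odd labels lie outside it.

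Two centers whose labels differ by $i\ge2$ have squared distance at least $2ih^2$. To check this, consider two cases.

- One center is on the chain. Then the distance is at least $ih$. This is clear for two chain points. Otherwise, use that each entry point has abscissa at most $0$ or height at least $3$, and each exit point has abscissa at least $1$ or height at least $2$.
- One center is an entry point and the other an exit point. Then the distance is at least $\ell$, and $\ell^2=2Nh^2$.

In particular, discs with different labels are disjoint. Let $g$ equal the label on each disc, and let $g=0$ on the support of $\nu$, which is at distance at least $1$ from all the small discs. For all $x,y$ in these sets,

$$2h^2\big(g(y)-g(x)\big)\le(1-2\eta)^{-2}\|x-y\|^2+2h^2\operatorname{sep}(x,y).$$

Integrate against $\pi^\star$, using $\int g\,d(P_1-P_0)=\varepsilon N$ and $1.2(1-2\eta)^{-2}<1.5$. We obtain

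$$2\varepsilon h\le1.5\,\varepsilon h+4h^2\chi(T^\star,H).$$

Thus $\chi(T^\star,H)\ge h/8$. By (8), $\chi(T^\star,H)\ge c(\kappa^\star)^{2/5}$ for an absolute $c>0$, and $\kappa^\star\to0$ as $m\to\infty$. ∎

### B.5 Proof of Theorem 3.3

For a finitely supported probability $\mu$ on open half-spaces with rational coefficients, put

$$\rho_\mu(x,y)=\mu\{H:x\in H,\ y\notin H\}.$$

This function vanishes on the diagonal and satisfies the triangle inequality. Let $\mathcal G$ consist of all $g:\mathbb R^d\to[0,1]$ for which some such $\mu$ satisfies $g(x)-g(y)\le\rho_\mu(x,y)$ for all $x,y$. Each $g$ is constant on the cells of a finite rational arrangement. Hence $\mathcal G$ is separable in the supremum norm, and the suprema below are measurable.

**Lemma B.2.** *For every distribution and every $N\ge2$, $\mathcal R_N(\mathcal G)\le C_dr_N$.*

*Proof.* Define

$$u(N)=\sup_{x_1,\dots,x_N}\mathbb E\sup_{g\in\mathcal G}\sum_i\sigma_ig(x_i),\qquad u(0)=0,\qquad\phi(t)=\min\{t,t^{1-1/d}\}.$$

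Pair the points by (T4). Averaging the crossing bound over $\mu$ shows that every $g\in\mathcal G$ satisfies $\sum_{\text{pairs }(i,j)}|g(x_i)-g(x_j)|\le C_d\phi(N)$. Allowing for one unpaired point,

$$\sum_i\sigma_ig(x_i)\le\sum_{\text{pairs }(i,j)}(\sigma_i+\sigma_j)g(x_i)+C_d\phi(N).$$

Pairs with opposite signs contribute nothing. The number of remaining pairs is $N_1\sim\operatorname{Bin}(\lfloor N/2\rfloor,1/2)$. Given which pairs remain, their common signs are independent and uniform. Hence

$$u(N)\le2\,\mathbb Eu(N_1)+C_d\phi(N).$$

Iterate this inequality. The successive counts satisfy $\mathbb EN_j\le4^{-j}N$, and $N_j=0$ for $j>\log_2N$. Since $\phi$ is concave and nondecreasing,

$$u(N)\le C_d\sum_{0\le j\le\log_2N}2^j\phi(4^{-j}N).$$

This is $O(\sqrt N)$ for $d=1$, $O(\sqrt N\log N)$ for $d=2$, and $O_d(N^{1-1/d})$ for $d\ge3$. ∎

*Proof of (a).* Denote the two samples by $(x_i)$ and $(y_j)$. Every subset of the pooled sample cut out by a half-space is cut out by an open rational one, and this family of subsets is closed under complements. By the finite minimax theorem, there is a $\mu$ such that

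$$\kappa(\widehat\pi)=\min_{\pi'}\int\rho_\mu\,d\pi',$$

where $\pi'$ ranges over couplings of $\widehat P_0,\widehat P_1$. By linear programming duality, this equals $n_0^{-1}\sum_ia_i-n_1^{-1}\sum_jb_j$ for some numbers with $a_i-b_j\le\rho_\mu(x_i,y_j)$.

Set $g(x)=\min_j\{b_j+\rho_\mu(x,y_j)\}$. Then $g(x_i)\ge a_i$, $g(y_j)\le b_j$, and $g(x)-g(y)\le\rho_\mu(x,y)\le1$ everywhere. After adding a constant, $g\in\mathcal G$ and

$$\kappa(\widehat\pi)\le\int g\,d(\widehat P_0-\widehat P_1).$$

For every population matching $\pi$, we also have $\int g\,d(P_0-P_1)\le\int\rho_\mu\,d\pi\le\kappa(\pi)$. Therefore

$$\kappa(\widehat\pi)\le\kappa^\star+\sup_{g\in\mathcal G}\int g\,d(\widehat P_0-P_0)+\sup_{g\in\mathcal G}\int g\,d(P_1-\widehat P_1).$$

Lemma B.2 and (T5) give (a), with failure probability at most $\alpha/2$.

*Proof of (b).* Let $\eta_k$ be the supremum of $|\int g\mathbf 1_A\,d(\widehat P_s-P_s)|$ over $s\in\{0,1\}$, $g\in\mathcal F_s\cup\{1\}$, and $A=H_1\cap\dots\cap H_k$. We have

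$$g\mathbf 1_A=\Big(g+\sum_{i\le k}(\mathbf 1_{H_i}-1)\Big)_+ .$$

By (T5), for $g\in\mathcal F_s$ and for $g=1$ separately, these classes have Rademacher complexity at most $R+C_dk/\sqrt n$. For each $k$ there are eight one-sided suprema. Assign each the failure probability $\alpha2^{-k}/32$. With probability at least $1-\alpha/2$,

$$\eta_k\le C_d\big(R+(k+1)e_n\big)\qquad\text{for all }k\ge0 .$$

If $\eta_k\ge q_A$, the claimed bound is trivial. Otherwise both empirical masses of $A$ are positive. Let $\widehat\Delta\le1$ be the empirical version of $\Delta\overline{\mathrm{DP}}_A(f)$. Apply Theorem 3.1(a) and Proposition 2.1(a) to $\widehat\pi$. Since $p_A$ exceeds its empirical version by at most $\eta_k$,

$$p_A\widehat\Delta\le\delta+k\kappa(\widehat\pi)+\eta_k.$$

Each empirical conditional mean differs from its population value by at most $2\eta_k/q_A$. Hence

$$\Delta\overline{\mathrm{DP}}_A(f)\le\frac{\delta+k\kappa(\widehat\pi)}{p_A}+\frac{5\eta_k}{q_A},$$

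and (b) follows from (a).

*Optimality of the rate.* Let $P_0=P_1$ be uniform on $[0,1]^d$ and $n_0=n_1=n$, so that $\kappa^\star=0$. For a small $c_d>0$, the balls of radius $c_dn^{-1/d}$ about the second sample have total volume at most $1/2$. Thus $\mathbb EW_1(\widehat P_0,\widehat P_1)\ge c_dn^{-1/d}/2$. Proposition 2.1(b), applied to the empirical measures, gives $\mathbb E\kappa(\pi')\ge c_dn^{-1/d}/(4d)$ for every choice of coupling $\pi'$ of the samples. ∎
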